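\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CES}{\mathcal S}

\title{Counting Correlated Equilibrium Polytopes and Their Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every format of games other than $(2\times d)$, we determine up to absolute constant factors the logarithm of the number of combinatorial types of correlated equilibrium polytopes of generic games, and the logarithm of their maximal number of vertices. For instance, generic $(d\times d)$-games yield $2^{\Theta(d^4)}$ types, and the maximal number of vertices is $2^{\Theta(d^2)}$. For large $d$ this refutes an upper bound on the number of oriented matroid strata stated by Brandenburg, Hollering and Portakal. When each player has a vanishing share of the incentive constraints, we also find the leading constants. In particular, generic games of $n$ players with two strategies each yield $2^{(1+o(1))n^32^n}$ types.
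\end{abstract}

\maketitle

\section{Introduction}

In 1974, Aumann \cite{Aum74} extended Nash's notion of equilibrium by letting the players condition their moves on correlated private signals. The resulting \emph{correlated equilibria} of a finite game $G$ are the solutions of a system of linear inequalities, so they form a polytope $P_G$. This system is very special. For a $(d\times d)$-game its matrix has about $3d^4$ entries but depends on fewer than $2d^2$ parameters. One may therefore hope that only few polytopes occur.

Brandenburg, Hollering and Portakal \cite{BHP} proposed to classify these polytopes through an oriented matroid stratification of the space of games. Generic $(2\times2)$-games yield two combinatorial types \cite{CA03}, and they showed that generic $(2\times3)$-games yield three. On the other hand, by sampling $(2\times2\times2)$-games they found $14\,949$ types of maximal dimension, with up to $119$ vertices. They also stated a general upper bound on the number of strata, and hence of types \cite[Proposition~5.4]{BHP}. Draisma, Hoyer and Portakal \cite{DHP26} have since proved that the polytope of a generic game is a point or is affinely isomorphic to a polytope of maximal dimension coming from a subgame. As for vertices, the largest count that we know of is due to Stein, Ozdaglar and Parrilo \cite{SOP11}, who gave nongeneric zero-sum $(d\times d)$-games with $2^{\Theta(d\log d)}$ extreme correlated equilibria. We are not aware of an earlier asymptotic lower bound on the number of types.

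In this article we find the order of growth of the logarithms of both quantities. Consider the format $(d_1\times\dots\times d_n)$, where $n\ge2$ and $2\le d_1\le\dots\le d_n$, and put
\[
d=d_n,\qquad D=\prod_{i=1}^n d_i,\qquad Q=\frac Dd,\qquad N=\sum_{i=1}^n d_i(d_i-1),\qquad N'=N-d(d-1).
\]
Let $T$ be the number of combinatorial types of $P_G$ among generic games of this format, and let $V$ be the largest number of vertices of such a polytope. Types are isomorphism classes of face lattices and carry no labels. Logarithms have base $2$, and $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

\begin{theorem}\label{thm:main}
For every format other than $(2\times d)$,
\[
\log V\asymp L\quad\text{and}\quad \log T\asymp nDL,\qquad\text{where}\quad
L=\min\left\{\log\binom{D+N}{N},\ N'\log\binom{Q+d}{d}\right\}.
\]
\end{theorem}

The constants depend neither on the number of players nor on the numbers of strategies. Table~\ref{tab} lists some special cases. The formula for $T$ fails for $(2\times d)$-games (Remark~\ref{rem:2xd}), so the family analyzed most closely in \cite{BHP} is the only exception. For $(d\times d)$-games the bound of \cite[Proposition~5.4]{BHP} is $2^{O(d^3\log d)}$, and Theorem~\ref{thm:main} shows that it is false for large $d$ (Remark~\ref{rem:BHP}).

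\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}
\hline
Format & $\log V$ & $\log T$\\ \hline\hline
$(d\times d)$ & $d^2$ & $d^4$\\
$(m\times d)$, $3\le m\le d$ & $m\min(m^2,d)\log\frac{2d}m$ & $m^2d\min(m^2,d)\log\frac{2d}m$\\
$(d\times\dots\times d)$, $n\ge3$ & $n^2d^2\log d$ & $n^3d^{n+2}\log d$\\ \hline
\end{tabular}
\medskip
\caption{Orders of magnitude given by Theorem~\ref{thm:main}.}\label{tab}
\end{table}

If each player has a vanishing share of the $N$ incentive constraints, then we obtain the leading constants as well. Let $\mu=\sum_i D(1-1/d_i)$ be the number of independent payoff differences.

\begin{theorem}\label{thm:many}
Along every sequence of formats with $N/d^2\to\infty$,
\[
\log V=(1+o(1))\,N\log D\qquad\text{and}\qquad \log T=(1+o(1))\,\mu N\log D .
\]
In particular, $V=2^{(2+o(1))n^2}$ and $T=2^{(1+o(1))n^32^n}$ for $n$ players with two strategies each.
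\end{theorem}

Our upper bounds do not use genericity, so both theorems remain true if all games are allowed. These bounds follow the method of Goodman and Pollack \cite{GP86} and Alon \cite{Alo86}, which counts sign patterns of polynomials. The main work lies in the lower bounds. We spend part of the game on a \emph{ruler}, a large family of candidate equilibria on which one incentive constraint takes many different values. The face lattice then records the position on the ruler of each of many other payoffs. Placing free parameters in the cells of a fine arrangement is also the idea behind the lower bounds for point configurations in \cite{GP86,Alo86}. Here the task is to build the arrangement out of incentive constraints, in a way that survives perturbation of the game.

\subsection*{Overview}
Section~\ref{sec:prelim} fixes notation and gives a criterion for counting unlabeled types. Section~\ref{sec:upper} contains the upper bounds. In Section~\ref{sec:many} we build rulers for games with many players and prove Theorem~\ref{thm:many}. Section~\ref{sec:large} builds them for games with one large player. Section~\ref{sec:all} treats the remaining formats and proves Theorem~\ref{thm:main}.

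\section{The Correlated Equilibrium Polytope}\label{sec:prelim}

We call the pure joint strategies $s\in[d_1]\times\dots\times[d_n]$ \emph{cells}, and write $(l,s_{-i})$ for the cell obtained from $s$ by changing its $i$th coordinate to $l$. As $l$ varies, these cells form a \emph{line in direction $i$}. A game $G$ assigns a payoff $X^{(i)}(s)\in\R$ to each player and each cell. Its \emph{constraints} are the $D$ coordinate functions $p_s$ on $\R^D$ and the $N$ \emph{incentive constraints}
\[
U^{(i)}_{kl}(p)=\sum_{s:\,s_i=k}\bigl(X^{(i)}(s)-X^{(i)}(l,s_{-i})\bigr)\,p_s,\qquad i\in[n],\quad k,l\in[d_i],\quad k\ne l .
\]
The set $\{s: s_i=k\}$ is the \emph{slice} of $U^{(i)}_{kl}$. Constraints of different games are identified through their indices. The cone $C_G$ is the set where all constraints are nonnegative, and $P_G=\{p\in C_G:\sum_sp_s=1\}$.

As in \cite{BHP}, the constraints are the rows of a matrix $A(Y)$ of rank $D$, where $Y$ is the vector of payoff differences. The possible vectors $Y$ form a linear space $\CES$ of dimension $\mu$. The signs of the maximal minors of $A(Y)$ determine its oriented matroid, and hence the face lattice of $P_G$ \cite[Section~5]{BHP}. The sets on which these signs are constant are the \emph{oriented matroid strata}. A game is \emph{generic} if every maximal minor that does not vanish identically on $\CES$ is nonzero at it. Generic games form a dense open set, on which the combinatorial type is locally constant.

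Write $\Lambda=\log\binom{Q+d}{d}$. We use the elementary inequalities
\begin{equation}\label{eq:basic}
nD/2\le\mu\le nD,\qquad D+N+1\le D^3,\qquad \log D\le\min(\Lambda,L),\qquad \log Q\le\min(N',nd),
\end{equation}
and the estimate
\begin{equation}\label{eq:binom}
\log\binom{a+b}{a}\asymp a\log\frac{2b}a\qquad\text{for }1\le a\le b .
\end{equation}
In particular, $\log\binom{a+b}a$ changes by a bounded factor when $a$ and $b$ do.

\begin{lemma}\label{lem:mono}
Neither $T$ nor $V$ decreases when a strategy or a player is added to the format.
\end{lemma}

\begin{proof}
Extend a generic game $G$ by a strategy that is strictly dominated by an old one, or by a player with a strictly dominant strategy at which the others play $G$. Let $G'$ be a generic game close to the extension. Strictly dominated strategies have probability zero in every correlated equilibrium, and the constraints for deviating to them are redundant. So $P_{G'}$ is the polytope of a game close to $G$, and it has the same type as $P_G$.
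\end{proof}

Fix a box $E=E_1\times\dots\times E_n$ of cells. The \emph{$E$-constraints} are the $p_s$ with $s\in E$ and the $U^{(i)}_{kl}$ with $k\in E_i$ and $l$ arbitrary. All other constraints vanish on the coordinate subspace $\R^E$.

\begin{definition}
Let $Z$ be a set of $E$-constraints. A game $G$ \emph{accepts} $Z$ if the members of $Z$ are linearly independent on $\R^E$, and there is a nonzero $p\in\R^E$ at which they vanish while all other $E$-constraints are positive. The game \emph{rejects} $Z$ if the members of $Z$ have no common zero in $C_G\cap\R^E$ other than $0$. We say that $Z$ \emph{separates} two games if one accepts it and the other rejects it.
\end{definition}

The games in the next lemma need not be generic.

\begin{lemma}\label{lem:count}
Let $H$ be a set of $E$-constraints.
\begin{enumerate}
\item[(a)] If there are $m$ games, any two of which are separated by a subset of $H$, then $\log T\ge\log m-3(D+|H|)\log D$.
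\item[(b)] If a game accepts $Z_1,\dots,Z_m$ and rejects $Z_a\cup Z_b$ for all $a\ne b$, then $V\ge m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Acceptance is an open condition on the game, since the common kernel of linearly independent forms varies continuously with them. Rejection is open by compactness of the probability simplex. After a perturbation we may thus assume that all given games are generic. In (b), the sets $Z_a$ define $m$ pairwise disjoint nonempty faces, and each contains a vertex.

For (a), fix a model lattice for each combinatorial type, and identify the face lattice of each given $P_G$ with its model. The \emph{record} of $G$ consists of its type, the face $F=P_G\cap\R^E$, and, for each $h\in H$, either the facet of $F$ defined by $h$ or the information that $h$ defines no facet of $F$. Both $P_G$ and $F$ have at most $D+N$ facets, and each face of $P_G$ is an intersection of at most $D$ facets. Hence there are at most $T(D+N+1)^{D+|H|}$ records.

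Suppose that $G$ accepts $Z\subseteq H$, with witness $p$. Near $p$, the cone $C_G\cap\R^E$ is cut out of $\R^E$ by the linearly independent inequalities in $Z$. So $F$ is nonempty, each member of $Z$ defines a facet of $F$, and these facets have a common point. The same holds for every game with the same record, and such a game does not reject $Z$. The $m$ records are therefore distinct, and (a) follows from \eqref{eq:basic}.
\end{proof}

\section{The Number of Oriented Matroid Strata}\label{sec:upper}

We use Warren's theorem in the form due to Pollack and Roy: if $\beta\ge\mu\ge2$, then $\beta$ real polynomials of degree at most $\delta$ in $\mu$ variables attain at most $(50\delta\beta/\mu)^\mu$ sign vectors in $\{-,0,+\}^\beta$ \cite[Theorem~6.2.1]{Mat02}. Listing each polynomial $\mu$ times gives the bound $(50\delta\beta)^\mu$ for every $\beta\ge1$.

The first vertex bound below is the usual count of bases, which also underlies \cite{GL07}. The factorization of minors in the proof extends the block argument of \cite[Theorem~5.8]{BHP} to all formats.

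\begin{proposition}\label{prop:upper}
For every game, $P_G$ has at most $(D+N)^{N+1}$ vertices, and also at most $2^{O(L)}$ vertices. The number of strata that meet $\CES$ is at most $(50D(D+N)^N)^\mu$, and also at most $2^{O(nDL)}$.
\end{proposition}

\begin{proof}
A vertex is determined by $D-1$ linearly independent constraints, so there are at most $\binom{D+N}{N+1}\le D\binom{D+N}N$ vertices. There are $\binom{D+N}N$ maximal minors, each of degree at most $D$. This gives the two explicit bounds. As $\log D\le L$, it also gives the other two bounds when $L=\log\binom{D+N}N$.

Now let $L=N'\Lambda$. Call the cells with $s_n=j$ \emph{column $j$}. Its $Q$ coordinate functions and the $d-1$ constraints $U^{(n)}_{jl}$ are \emph{local} to column $j$; they involve only its $Q$ variables. Exactly $N'$ constraints are not local to any column. Let $Z$ be a set of $D-1$ or $D$ constraints that are linearly independent for some game. It contains $Q-a_j$ constraints local to column $j$, where $a_j\ge0$ and $\sum_ja_j\le N'+1$. The \emph{core} of $Z$ consists of the columns with $a_j>0$, the members of $Z$ local to them, and the nonlocal members of $Z$.

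A core is determined by its nonlocal members and a list of $\sum_j a_j$ triples. Each triple consists of a column, a set of $Q$ constraints local to it, and one member of this set to be omitted. There are at most $D\binom{Q+d}d\le2^{2\Lambda}$ triples, and thus at most
\[
2^{N'}(1+2^{2\Lambda})^{N'+1}=2^{O(L)}
\]
cores. If $Z$ determines a vertex, then the columns with $a_j=0$ vanish at it, so the core already determines the vertex. If $|Z|=D$, then the corresponding submatrix is block triangular. Up to a fixed sign, its determinant is the product of the determinant of the core and of $(Q\times Q)$-determinants of local constraints. There are at most $2^{2\Lambda}$ determinants of the latter kind. Hence the signs of $2^{O(L)}$ polynomials of degree at most $D$ determine the stratum, and there are $2^{O(\mu L)}$ strata meeting $\CES$.
\end{proof}

\section{Games with Many Players}\label{sec:many}

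When there are many players, one can choose many cells of which no two lie on a line. The coefficients of these cells in the incentive constraints are independent of each other, and this leaves room for a ruler that uses almost all constraints.

\begin{proposition}\label{prop:many}
Suppose that $N\ge3d^2$ and $r=\lfloor D/N^6\rfloor\ge2$, and let $W=r^{N-d^2}$. Then
\[
V\ge W\qquad\text{and}\qquad \log T\ge(\mu-2D)\log W-3(2D+N)\log D .
\]
\end{proposition}

\begin{construction}[Rulers]\label{con:rulers}
We build one ruler for each pair $(g,h)$ with $g=U^{(1)}_{aa'}$ and $h=U^{(i)}_{k1}$, where $i,k\ge2$. The players other than $i$ have $m=N-d_i(d_i-1)\ge2d^2$ incentive constraints. List them as $g_0=g,g_1,\dots,g_{m-1}$ so that consecutive ones belong to different players. This is possible by Dirac's theorem on Hamiltonian cycles, because no player has more than $m/2$ of them.

The ruler consists of groups $C_1,\dots,C_m$ of cells. The cells of $C_t$ lie in the slice of $g_{t-1}$ and, if $t<m$, in the slice of $g_t$. For $t\le d_i$, the group $C_t$ is a single cell with $i$th coordinate $t$. For $t>d_i$, it consists of $r$ cells with $i$th coordinate $k$.

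We choose the cells of all rulers greedily so that any two differ in at least two coordinates. At most $N^3r$ cells are needed, and each excludes at most $1+\sum_{i'}(d_{i'}-1)\le N$ cells. So at most $D/N^2<D/d^3$ cells are ever excluded. Each new cell has at most three prescribed coordinates, and thus at least $D/d^3$ candidates. We call the cells that are never excluded \emph{free}. No line through a free cell contains a ruler cell.

Put $\lambda(u)=0$ for $u\in C_t$ with $t\le d_i$. On $C_{d_i+1+e}$ let $\lambda$ take the values $0,r^e,\dots,(r-1)r^e$. As $m-d_i\ge N-d^2$, every integer in $\{0,\dots,W-1\}$ is of the form $\sum_t\lambda(u_t)$ with $u_t\in C_t$.
\end{construction}

\begin{construction}[Payoffs]
Let $M$ be large. For each cell $u\in C_t$ of the ruler of $(g,h)$ and each player $i'$, we choose $X^{(i')}$ on the line through $u$ in direction $i'$. These choices do not conflict, and we make them so that the coefficient of $p_u$ is
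\begin{itemize}
\item $a'-a$ in $g_0$ if $t=1$, and $-M$ in $g_{t-1}$ if $t>1$;
\item $M$ in $g_t$ if $t<m$;
\item $-\lambda(u)$ in $h$, and $M$ in every other constraint of player $i$ whose slice contains $u$;
\item $0$ in all remaining incentive constraints.
\end{itemize}
On the lines in direction $1$ without ruler cells, put $X^{(1)}(s)=s_1$. For each $i\ge2$ and each free cell $s$ with $s_i\ge2$, let $X^{(i)}(s)$ be a parameter
\[
w_{i,s}\in\{\tfrac12,\tfrac32,\dots,W-\tfrac12\}.
\]
All other payoffs are zero. This defines a game $G_w$ for each parameter vector $w$. The number of parameters is at least $\sum_{i\ge2}\bigl(D(1-1/d_i)-D/N^2\bigr)\ge\mu-2D$.
\end{construction}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Let $E$ be the set of all cells and $H$ the set of all constraints. Fix a parameter $w_{i,s}$, and take a ruler with $a=s_1$ and $h=U^{(i)}_{s_i1}$. Choose $u_t\in C_t$ for each $t$. Let $Z$ consist of $g_0,\dots,g_{m-1}$ and the coordinate functions of all cells other than $s,u_1,\dots,u_m$. On vectors supported on these $m+1$ cells,
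\[
g_0(p)=(a-a')(p_s-p_{u_1}),\qquad g_t(p)=M(p_{u_t}-p_{u_{t+1}})+c_tp_s\quad(1\le t<m),
\]
where $c_t$ does not depend on $M$. So the $D-1$ members of $Z$ are linearly independent, and their kernel is spanned by a vector $p$ with $p_s=1$ and $p_{u_t}\to1$ as $M\to\infty$.

The incentive constraints outside $Z$ are those of player $i$. The slice of each contains one of $u_1,\dots,u_{d_i}$. Hence all of them except $h$ are positive at $p$ for large $M$, while
\[
h(p)\longrightarrow w_{i,s}-\sum_t\lambda(u_t)\ne0 .
\]
Fix $M$ large enough for the finitely many choices of $w$ and $Z$. Then $G_w$ accepts $Z$ if $\sum_t\lambda(u_t)<w_{i,s}$, and rejects it otherwise.

If $w_{i,s}<w'_{i,s}$, then a choice with $\sum_t\lambda(u_t)=w_{i,s}+\frac12$ separates $G_w$ from $G_{w'}$. Lemma~\ref{lem:count}(a) gives the bound on $T$. If $w_{i,s}=W-\frac12$, then $G_w$ accepts $W$ of the sets $Z$. It rejects the union of any two, because their kernels are different lines. Lemma~\ref{lem:count}(b) gives $V\ge W$.
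\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We have $n\ge N/d^2\to\infty$. Since $(\log x)/x^2$ decreases for $x\ge2$,
\[
\log D=\sum_i\log d_i\ge\sum_i\frac{d_i^2}{d^2}\log d\ge\frac N{d^2}\log d .
\]
Together with $\log D\ge n$ and $N\le nd^2$, this shows $\log N=o(\log D)$. Thus Proposition~\ref{prop:many} applies eventually, with $\log W=(1+o(1))N\log D$. Moreover $\mu-2D=(1+o(1))\mu$, and the subtracted term is $O(D\log D)$. This proves the lower bounds. The explicit bounds of Proposition~\ref{prop:upper} match them.
\end{proof}

\section{Games with One Large Player}\label{sec:large}

The previous construction is not available for few players. In a $(d\times d)$-game, for example, at most $d$ cells can be chosen with no two on a line. We now let the last player confine several columns to the cone over a dual cyclic polytope. The use of these polytopes to produce many equilibria goes back to von Stengel's work on Nash equilibria \cite{vS99}.

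\begin{proposition}\label{prop:large}
There are absolute constants $Q_0$ and $c>0$ such that every format with $Q\ge Q_0$ and $d\ge10d_{n-1}$ satisfies
\[
\log V\ge c\min(d,N')\,\Lambda\qquad\text{and}\qquad\log T\ge c\,nD\min(d,N')\,\Lambda .
\]
\end{proposition}

Throughout this section $Q$ is sufficiently large and $d\ge10d_{n-1}$. We regard $p$ as a matrix with \emph{rows} in $\Omega=[d_1]\times\dots\times[d_{n-1}]$ and \emph{columns} in $[d]$. Put
\[
f=\lfloor d/10\rfloor\ge d_{n-1},\qquad q=2\lfloor Q/20\rfloor,\qquad \kappa=\min\{f,\lfloor N'/48\rfloor-1\}.
\]
By \eqref{eq:basic}, $N'$ is large, so $\kappa\asymp\min(d,N')$. The first $n-1$ players have three tasks. They \emph{link} the scales of several columns to that of a hub column, they \emph{read} payoffs against the ruler, and one of them \emph{guards} against equilibria whose hub column is zero.

\begin{construction}[Players and Rows]
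We choose a player $i_0$ with a \emph{guard strategy} $\gamma$, and sets of players $I,J\subseteq[n-1]$. For $i\in I$ we choose disjoint sets $S_i,S_i'\subseteq[d_i]$. For $i\in J$ we choose a set $R_i\subseteq[d_i]$ and a strategy $o_i\notin R_i$. The sets $S_i,S'_i,R_i$ have $\lceil d_i/4\rceil\le d_i/2$ elements.
\begin{itemize}
\item If $n\ge4$, then $i_0=1$, $J=\{2,\dots,\lfloor n/2\rfloor\}$ and $I=\{\lfloor n/2\rfloor+1,\dots,n-1\}$.
\item If $n\le3$, then $i_0=n-1$ and $I=J=\{n-1\}$. As $d_{n-1}\ge\sqrt Q$ is large, we can take $S_{n-1}$, $S'_{n-1}$, $R_{n-1}$, $\{o_{n-1}\}$ and $\{\gamma\}$ pairwise disjoint.
\end{itemize}
In both cases $|J|\ge n/5$, and $I$ contains the largest third of the first $n-1$ players. So there are at least $N'/48$ constraints $U^{(i)}_{kl}$ with $i\in I$, $k\in S_i$ and $l\in S'_i$. We select $\kappa+1$ of them as the \emph{linking constraints} $g_0,\dots,g_\kappa$. The \emph{reading constraints} are the $U^{(i)}_{ko_i}$ with $i\in J$ and $k\in R_i$.

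Let $\Omega'=\{\omega\in\Omega:\omega_{i_0}\ne\gamma\}$. A row $\omega\in\Omega'$ is a \emph{mass row} if $\omega_{n-1}\in S_{n-1}$. The other rows of $\Omega'$ form a set $\Omega''$ with $|\Omega''|\ge Q/4$. For each linking constraint $g_t=U^{(i)}_{kl}$, choose a mass row $b_t$ with $i$th coordinate $k$. For each reading constraint $h=U^{(i)}_{ko_i}$, choose a row $v_h\in\Omega''$ with $i$th coordinate $k$ and with $i'$th coordinate $o_{i'}$ for all $i'\in J\setminus\{i\}$.

The rows $v_h$ are distinct and fill at most half of $\Omega''$. For $n\le3$ this holds because $d_{n-1}$ is large. For $n\ge4$ it follows from $\sum_{i\in J}|R_i|\le\frac12\prod_{i\in J}d_i$. Among the remaining rows of $\Omega''$, choose three \emph{address rows} $a_0,a_1,a_2$ and $q$ further \emph{ruler rows}. Every row of $\Omega''\setminus\{a_0,a_1,a_2\}$ is called a \emph{data row}. For each $i\in J$, at least $Q/16-3\ge Q/20$ data rows have their $i$th coordinate in $R_i$.

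Finally, choose a set $B\subseteq\Omega'$ of at most $d_{n-1}+3$ rows that contains the address rows and uses every strategy of the first $n-1$ players except the guard strategy.
\end{construction}

\begin{construction}[Ruler and Test Points]
The dual of the cyclic $q$-polytope with $q+f$ vertices is simple and has at least $\binom{f+q/2}{f}$ vertices \cite{Zie95}. Taking the facets through one vertex as coordinate hyperplanes, we write it as
\[
K=\{y\in\R^q_{\ge0}:\alpha_e\cdot y\le1\text{ for }e\in[f]\}.
\]
Choose $\xi\in\R^q_{>0}$ such that $\zeta(y)=1+\xi\cdot y$ is injective on the vertices of $K$. Then choose $\lambda_1,\dots,\lambda_\kappa>0$ such that the positive numbers
\[
\sigma(\mathbf y)=\sum_{t=1}^\kappa\lambda_t\zeta(y_t)
\]
are distinct for all tuples $\mathbf y=(y_1,\dots,y_\kappa)$ of vertices. Let $W$ be the number of these tuples. By \eqref{eq:binom}, $\log W\ge c'\kappa\Lambda$ for an absolute constant $c'>0$. Fix $W$ \emph{thresholds}, one strictly between each two consecutive values of $\sigma$ and one above all of them.

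The columns $1,\dots,\kappa$ are the \emph{ruler columns}, the next $f$ are the \emph{data columns}, and the next one is the \emph{hub} $j_*$. We call all of these \emph{ordinary}. For each $\omega\in B$ we reserve one more column $j_\omega$, its \emph{anchor}. Let $E$ be the product of $\Omega'$ with the set of ordinary columns and anchors.

Our games have a parameter $w_{i,\omega,j}$, ranging over the thresholds, for each $i\in J$, each data row $\omega$ with $\omega_i\in R_i$, and each data column $j$. There are at least $\frac n5\cdot\frac Q{20}\cdot f\ge nD/2000$ parameters.

A \emph{test} consists of a tuple $\mathbf y$ and the index $(i,\omega^\circ,j^\circ)$ of a parameter. Its reading constraint is $h=U^{(i)}_{ko_i}$ with $k=\omega^\circ_i$. Its \emph{test point} in $\R^E$ has the following entries, and zeros elsewhere.
\begin{itemize}
\item Every ordinary column $j$ has $1$ in row $a_0$ and $j$ in row $a_1$.
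\item Ruler column $t$ also has $1+t^2$ in row $a_2$, the entry $1$ in row $b_t$, the vector $y_t$ in the ruler rows, and $\zeta(y_t)$ in row $v_h$.
\item Column $j^\circ$ also has $1$ in rows $b_0$ and $\omega^\circ$. The other data columns have $1$ in row $a_2$.
\item The hub has $1$ in all rows of $B\setminus\{a_1\}$.
\item The anchor $j_\omega$ has $1$ in row $\omega$.
\end{itemize}
The hub column is the same in all test points. We denote it by $\eta$; its support is $B$.
\end{construction}

In the next two constructions, the constants $M_1,\dots,M_4$ are chosen in this order, each large enough for the finitely many tests and parameter vectors.

\begin{construction}[Payoffs of the Last Player]\label{con:last}
We describe the payoffs of strategy $l$ of player $n$ by a linear form $\phi_l$ on $\R^\Omega$. Thus $U^{(n)}_{jl}(p)=\phi_j(x)-\phi_l(x)$, where $x$ is column $j$ of $p$. Let $m(x)$ be the sum of the entries of $x$ in the mass rows, and let $\bar x$ be its restriction to the ruler rows. An ordinary column $j$ gets the payoff
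\[
\phi_j(x)=M_1\bigl(2jx_{a_1}+(1-j^2)x_{a_0}-x_{a_2}\bigr),
\]
a version of the classical quadratic scoring rule. We add the following auxiliary strategies, which lie outside $E$.
\begin{enumerate}
\item[(i)] There are $f+2$ strategies with the payoffs
\[
0,\qquad \alpha_e\cdot\bar x-m(x)\quad(e\in[f]),\qquad m(x)+\xi\cdot\bar x-\sum_{h'}x_{v_{h'}},
\]
where $h'$ runs over the reading constraints.
\item[(ii)] For each data column $j$ there is a strategy with payoff $\phi_j(x)-m(x)-x_{a_2}+\sum_\omega x_\omega$, where $\omega$ runs over the data rows.
\item[(iii)] For each $\omega\in B\setminus\{a_0\}$ there is a strategy with payoff $\phi_{j_*}(x)-x_\omega+\eta_\omega x_{a_0}$.
\end{enumerate}
The anchor $j_\omega$ gets the payoff $M_2x_\omega-M_2^2\sum_{\omega'\ne\omega}x_{\omega'}$. We have used $\kappa+3f+2|B|+2\le6f+8\le d$ strategies. All others get the payoff $-M_2\sum_\omega x_\omega$.

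Let $x$ be the ordinary column $j$ of a test point. Then $\phi_j(x)-\phi_l(x)=M_1(j-l)^2$ for all ordinary $l$. Moreover $\phi_j(x)=0$ if $j$ is a ruler column, and $\phi_j(x)\ge M_1$ otherwise. Since $x$ has two entries that are at least $1$, deviating to an anchor is strictly worse. In an anchor column, the anchor itself is the unique best response. Consequently, all $E$-constraints of player $n$ are positive at the test point, except for the following ones, which vanish:
\begin{itemize}
\item from ruler column $t$ to the first and the last strategy in (i), and to those with $\alpha_e\cdot y_t=1$;
\item from $j^\circ$ to its own strategy in (ii);
\item from the hub to the strategies in (iii).
\end{itemize}
\end{construction}

\begin{construction}[Payoffs of the Other Players]
Outside the anchors, the payoffs of the players $i<n$ are zero, with the following exceptions and that of the guard strategy.
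\begin{itemize}
\item If $i\in I$ and $k\in S_i$, or if $i\in J$ and $k\in R_i$, then $X^{(i)}(\omega,j_*)=1/\eta_\omega$ for one row $\omega\in B$ with $\omega_i=k$.
\item If $g_t=U^{(i)}_{kl}$, then $X^{(i)}$ equals $1$ in the row $(l,(b_t)_{-i})$ of column $t$ if $t\ge1$, and in that row of every data column if $t=0$.
\item For each reading constraint $h'$ of player $i$ and each ruler column $t$, we set $X^{(i)}(v_{h'},t)=-\lambda_t$.
\item For each parameter, $X^{(i)}(\omega,j)=w_{i,\omega,j}-1$.
\end{itemize}
In the anchor $j_\omega$, player $i$ gets $-M_3$ in row $(l,\omega_{-i})$ whenever $l\ne\omega_i$ and $U^{(i)}_{\omega_il}$ is neither a linking nor a reading constraint, and gets $0$ otherwise. Finally, we overwrite the payoffs of player $i_0$ at the guard strategy. Outside the hub they equal a constant larger than all other payoffs of this player, and in the hub they equal $-M_4$. This completes the definition of the game $G_w$.
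\end{construction}

For a given test, let $Z$ consist of the coordinate functions on $E$ that vanish at the test point, the linking constraints, and the vanishing constraints listed in Construction~\ref{con:last}. This set does not depend on $w$.

\begin{lemma}\label{lem:test}
The game $G_w$ accepts $Z$ if $\sigma(\mathbf y)<w_{i,\omega^\circ,j^\circ}$, and rejects $Z$ if $\sigma(\mathbf y)>w_{i,\omega^\circ,j^\circ}$. It rejects the union of the sets $Z$ of two tests that differ only in $\mathbf y$.
\end{lemma}

\begin{proof}
Let $p$ be any vector whose support lies in that of the test point and whose hub column is $\theta\eta$ for some $\theta\in\R$. We claim that
\begin{equation}\label{eq:marked}
\begin{gathered}
g_0(p)=\theta-p_{b_0,j^\circ},\qquad g_t(p)=\theta-p_{b_t,t}\quad(1\le t\le\kappa),\\
h(p)=\theta+(w_{i,\omega^\circ,j^\circ}-1)\,p_{\omega^\circ,j^\circ}-\sum_t\lambda_tp_{v_h,t}.
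\end{gathered}
\end{equation}
The anchors contribute nothing to linking and reading constraints, and the hub contributes $\theta$ to each. The payoff $1$ introduced for $g_t=U^{(i')}_{kl}$ enters a linking constraint $U^{(i')}_{k'l}$ through the row $(k',(b_t)_{-i'})$. This is a mass row, and no mass row other than $b_t$ is in the support of the columns concerned. So this payoff enters only $g_t$. The formula for $h$ holds because $(\omega^\circ,j^\circ)$ is the only cell of the support that lies in a data row and a data column. This proves \eqref{eq:marked}.

At the test point, the linking constraints therefore vanish, and $h$ equals $w_{i,\omega^\circ,j^\circ}-\sigma(\mathbf y)$. By the same computation, every other reading constraint equals $1$ or a threshold, and is positive. The slice of every incentive $E$-constraint of a player $i'<n$ contains a row of $B$. Hence the constraints $U^{(i_0)}_{k\gamma}$ are positive by the choice of $M_4$, and all remaining ones are positive by the choice of $M_3$. So $Z$ vanishes at the test point, and all other $E$-constraints except possibly $h$ are positive there.

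Next, let $p\in\R^E$ be any common zero of $Z$. Its support lies in that of the test point. Put $\theta=p_{a_0,j_*}$. The incentive constraints in $Z$ can be solved one after another. Those from (iii) say that the hub column is $\theta\eta$. The linking constraints give $p_{b_0,j^\circ}=p_{b_t,t}=\theta$, and the constraint from (ii) gives $p_{\omega^\circ,j^\circ}=\theta$. For the ruler column $x$ with index $t$, the first constraint from (i) says $\phi_t(x)=0$, which determines $x_{a_2}$ in terms of $x_{a_0}$ and $x_{a_1}$. The others then give $\bar x=\theta y_t$ and $x_{v_h}=\theta\zeta(y_t)$.

Since $K$ is simple, the number of indices $e$ with $\alpha_e\cdot y_t=1$ equals the number of nonzero coordinates of $y_t$. Thus we have determined exactly as many coordinates as we have used equations, and $Z$ is linearly independent on $\R^E$. This proves the claim on acceptance.

Finally, suppose that this common zero $p$ is a nonzero element of $C_{G_w}$. If $\theta=0$, then the hub column vanishes, and the guard strategy gives $\sum_{k\ne\gamma}U^{(i_0)}_{k\gamma}(p)<0$, a contradiction. So $\theta>0$, and $p$ determines $\mathbf y$. This proves the claim on unions. By \eqref{eq:marked} we also have $0\le h(p)=\theta(w_{i,\omega^\circ,j^\circ}-\sigma(\mathbf y))$, which proves the claim on rejection.
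\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Give one parameter the largest threshold as its value. Lemmas~\ref{lem:test} and~\ref{lem:count}(b) then yield $V\ge W$.

Between any two thresholds lies a value of $\sigma$. Hence any two games $G_w$ are separated by the set $Z$ of some test. The union $H$ of all these sets has at most
\[
D+(\kappa+1)+\kappa(f+2)+f+(|B|-1)\le D+\kappa d
\]
elements. Lemma~\ref{lem:count}(a) gives
\[
\log T\ge\frac{nD}{2000}\,c'\kappa\Lambda-3(2D+\kappa d)\log D .
\]
As $\Lambda\ge\log D$, the ratio of the second term to the first is $O(1/(n\kappa)+1/Q)$. By \eqref{eq:basic} this is $O(1/\log Q)$, and so it is at most $\frac12$ when $Q_0$ is large enough.
\end{proof}

\section{Combinatorial Types in All Formats}\label{sec:all}

It remains to treat formats in which $Q$ is bounded. Here the loss in Lemma~\ref{lem:count} is too large, and we encode a permutation in the face lattice instead.

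\begin{proposition}\label{prop:small}
Let $m=\lfloor(d-1)/3\rfloor\ge1$. The formats $(3\times d)$ and $(2\times2\times d)$ satisfy $V\ge m$ and $T\ge m!/2^{O(d)}$.
\end{proposition}

\begin{proof}
For a column $x$, let $x_1$ be the sum of its entries in the rows where player $1$ plays $1$, and let $x_2$ be the sum of its other entries. Fix $1<t_1<\dots<t_{d-1}<1+\varepsilon$ with $\varepsilon$ small. Give the last player payoff forms with $\phi_{j+1}-\phi_j=x_2-t_jx_1$. If column $j$ is nonnegative and nonzero and satisfies the constraints $U^{(n)}_{j,j\pm1}$, then $U^{(n)}_{jl}$ is positive on it for $|j-l|\ge2$. By compactness this remains true for nearby payoffs. So the polytopes of all nearby games have $O(d)$ facets and $2^{O(d)}$ faces.

Let $\pi$ be a permutation of $[m]$. For $i\in[m]$ we call column $2i-1$ \emph{red}, column $2i$ \emph{blue} and column $2m+i$ \emph{green}, and put
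\[
c_{2i-1}=\pi(i)-\tfrac12,\qquad c_{2i}=m,\qquad c_{2m+i}=i .
\]
Let $a_j=1$ for red columns and $a_j=-1$ for blue and green columns. For $k=1,2$, let $\omega_k$ be the row $k$ if $n=2$, and the row $(k,1)$ if $n=3$. For $j\le3m$ put $X^{(1)}(\omega_2,j)=-a_j$. Put $X^{(1)}(3,j)=a_jc_j$ if $n=2$, and $X^{(2)}((1,2),j)=a_jc_j$ if $n=3$. All other payoffs of the first $n-1$ players are zero.

Let $\Pi$ be the polytope of probability distributions on $\{\omega_1,\omega_2\}\times[3m]$ at which $U^{(1)}_{12}$ and all $U^{(n)}_{j,j+1}$ with $j\le3m$ vanish. Its points have columns $z_j(1,t_j)$ with $z_j\ge0$ and $\sum_ja_jz_j=0$. Hence $\Pi$ is combinatorially a product of two simplices. Its vertices are the pairs $(j,j')$ of a red column and a blue or green column, with $z_j=z_{j'}$.

The face $F=\Pi\cap P_G$ of $P_G$ is cut out of $\Pi$ by at most three further constraints. One is $U^{(1)}_{21}$, which has the sign of $t_{j'}-t_j$ at the vertex $(j,j')$. The others are $U^{(1)}_{13}$ and $U^{(1)}_{23}$ if $n=2$, and $U^{(2)}_{12}$ if $n=3$. Up to a positive factor, their values at $(j,j')$ are $c_{j'}-c_j$ or $(1+c_{j'})t_{j'}-(1+c_j)t_j$. For small $\varepsilon$ they all have the sign of $c_{j'}-c_j$. None of these signs is zero.

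Now pass to a nearby generic game. Each column of $\Pi$ is still confined to a single positive ray, on which the other constraints of the last player hold, and the coefficients of $U^{(1)}_{12}$ on these rays keep their signs. So the combinatorial description of $\Pi$ and the signs at its vertices persist.

Consider the vertices of $F$ at which all further constraints are positive. They are the pairs $(j,j')$ with $j<j'$ and $c_j<c_{j'}$. Two of them are adjacent in $F$ exactly when they are adjacent in $\Pi$, because the two polytopes agree near their midpoint. Give $(j,j')$ the color of $j'$. A blue and a green vertex are adjacent exactly when they have the same red column. The edges between blue and green vertices thus form a disjoint union of $m$ complete bipartite graphs, of which the $i$th has $m+1-i$ blue and $m+1-\pi(i)$ green vertices.

This shows $V\ge m$. It also shows that $\pi$ is determined by the face lattice of $P_G$ together with at most five marked faces: $F$, the faces defined by the further constraints, and the face on which the green columns vanish. Therefore $m!\le T\cdot2^{O(d)}$.
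\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are in Proposition~\ref{prop:upper}. For the lower bounds, note that excluding $(2\times d)$ means $Q\ge3$.

By Theorem~\ref{thm:many}, there is an integer $K_0$ such that $\log V\ge\frac12N\log D$ and $\log T\ge\frac12\mu N\log D$ whenever $N\ge K_0d^2$. Since $L\le3N\log D$ and $\mu\ge nD/2$, this settles those formats.

Next let $N<K_0d^2$ and $Q>Q_1$, where $Q_1$ is a constant that is large in terms of $K_0$ and $Q_0$. Then $d$ is large, as $\log Q\le N'<K_0d^2$. By \eqref{eq:binom},
\[
\log\binom{D+N}{N}\le\log\binom{dQ+K_0d^2}{dQ}=O(d\Lambda),
\qquad\text{so}\qquad L=O(\min(d,N')\,\Lambda).
\]
Replace $d_i$ by $\min(d_i,\lfloor d/10\rfloor)$ for each $i<n$. An affected player has more than $d^2/200$ incentive constraints, so there are at most $200K_0$ such players. Each of their strategy sets shrinks by a factor of at most $20$. Thus $Q$, $D$, $N'$ and $\Lambda$ change by bounded factors. Proposition~\ref{prop:large} applies to the smaller format, and Lemma~\ref{lem:mono} transfers its bounds to the given one.

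Finally let $3\le Q\le Q_1$. Then $n$ and $N'$ are bounded, so $L=O(\log d)$ and $nDL=O(d\log d)$. The format arises from $(3\times d)$ or $(2\times2\times d)$ by adding strategies and players. Proposition~\ref{prop:small} and Lemma~\ref{lem:mono} give the claim for large $d$. Finitely many formats remain. They satisfy $T,V\ge2$ by Lemma~\ref{lem:mono}, since both a point and a bipyramid over a triangle occur for generic $(2\times2)$-games \cite{CA03,BHP}.
\end{proof}

\begin{remark}[$(2\times d)$-games]\label{rem:2xd}
In a $(2\times d)$-game, the local constraints of each column define a pointed cone in the plane, which has at most two rays. After adding slack variables for the two constraints of the first player, $C_G$ becomes the cone of nonnegative linear dependencies of at most $2d+2$ vectors in $\R^2$. Its face lattice depends only on the number of zero vectors and on the circular arrangement of the other vectors and their negatives. Without labels there are $2^{O(d)}$ such arrangements. Hence $\log T=O(d)$, whereas $nDL\asymp d\log d$. So the formula for $T$ in Theorem~\ref{thm:main} does not extend to these formats.
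\end{remark}

\begin{remark}[The number of strata]\label{rem:BHP}
For $(d\times d)$-games, \cite[Proposition~5.4]{BHP} asserts that there are at most
\[
\delta(2\delta-1)^{d^2(d-1)-1}(1+3\beta)
\]
strata, where $\delta\le d^2$ and $\beta<\binom{D+N}D\le2^{3d^2}$. This is $2^{O(d^3\log d)}$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}, the number of strata that meet $\CES$ is $2^{\Theta(d^4)}$, so the assertion fails for all large $d$. It also fails if one counts only the open strata in the ambient space of $\CES$ used in \cite{BHP}. Indeed, two generic games of different types give opposite nonzero signs to some maximal minor, and this persists under small perturbations in that space. The other results of \cite{BHP} used in this article do not depend on that proposition.
\end{remark}

\begin{thebibliography}{DHP26}

\bibitem[Alo86]{Alo86}
N.~Alon.
\newblock The number of polytopes, configurations and real matroids.
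\newblock \emph{Mathematika}, 33:62--71, 1986.

\bibitem[Aum74]{Aum74}
R.~J. Aumann.
\newblock Subjectivity and correlation in randomized strategies.
\newblock \emph{Journal of Mathematical Economics}, 1:67--96, 1974.

\bibitem[BHP22]{BHP}
M.-C. Brandenburg, B.~Hollering, and I.~Portakal.
\newblock Combinatorics of correlated equilibria.
\newblock arXiv:2209.13938, 2022.

\bibitem[CA03]{CA03}
A.~Calv\'o-Armengol.
\newblock The set of correlated equilibria of $2\times2$ games.
\newblock Working paper, 2003.

\bibitem[DHP26]{DHP26}
J.~Draisma, L.~Hoyer, and I.~Portakal.
\newblock On the dimensions of correlated equilibrium polytopes of generic games.
\newblock arXiv:2608.04924, 2026.

\bibitem[GL07]{GL07}
F.~Germano and G.~Lugosi.
\newblock Existence of sparsely supported correlated equilibria.
\newblock \emph{Economic Theory}, 32:575--578, 2007.

\bibitem[GP86]{GP86}
J.~E. Goodman and R.~Pollack.
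\newblock Upper bounds for configurations and polytopes in $\R^d$.
\newblock \emph{Discrete \& Computational Geometry}, 1:219--227, 1986.

\bibitem[Mat02]{Mat02}
J.~Matou\v{s}ek.
\newblock \emph{Lectures on Discrete Geometry}.
\newblock Graduate Texts in Mathematics 212. Springer, 2002.

\bibitem[SOP11]{SOP11}
N.~D. Stein, A.~Ozdaglar, and P.~A. Parrilo.
\newblock Structure of extreme correlated equilibria: a zero-sum example and its implications.
\newblock \emph{International Journal of Game Theory}, 40:749--767, 2011.

\bibitem[vS99]{vS99}
B.~von Stengel.
\newblock New maximal numbers of equilibria in bimatrix games.
\newblock \emph{Discrete \& Computational Geometry}, 21:557--568, 1999.

\bibitem[Zie95]{Zie95}
G.~M. Ziegler.
\newblock \emph{Lectures on Polytopes}.
\newblock Graduate Texts in Mathematics 152. Springer, 1995.

\end{thebibliography}

\end{document}
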